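# What a unit-norm constraint saves the lasso under Gaussian designs, with application to coordinate great circle descent

Claude

*Autonomous unpublished manuscript*

The coordinate great circle descent algorithm of Zeng and Wu (2013) is designed to minimize a lasso criterion over the unit sphere. One could instead fit the ordinary lasso and rescale it. In this article we ask whether enforcing the constraint changes the number of observations that are needed. It does, when the $p$ predictors are independent standard normal and the true unit vector has $k$ nonzero coefficients whose rescaled magnitudes have a limit law. If $n$, $p$ and $k$ grow proportionally, the global minimizer on the sphere recovers the coefficients from noiseless data strictly below the Donoho–Tanner curve. If the limit law dominates the exponential law in convex order, we find the exact phase transition of this nonconvex program. The formula can fail without such a condition. For $n$ of order $k\log p$, we find the sharp threshold at which a pathwise version of the algorithm stops selecting null variables. With Laplace coefficients and noise negligible relative to the smallest coefficient, it recovers the signed support from $(1+\epsilon)k\log p$ observations, half of what the lasso needs.

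AMS 2000 subject classifications: Primary 62J07; secondary 90C26, 60D05.

Keywords and phrases: Coordinate descent algorithm, Gaussian width, Lasso, Phase transition, Unit-norm constraint, Variable selection.

## 1. INTRODUCTION

For Gaussian designs, the sample size required by the lasso is known precisely. Exact recovery from noiseless data is governed by the Donoho–Tanner curve (Donoho and Tanner, 2009; Stojnic, 2009; Amelunxen et al., 2014). Recovery of the signed support requires about $2k\log(p-k)$ observations (Wainwright, 2009).

Motivated by single-index models, Zeng and Wu (2013) studied the constrained version

$$\min_{\beta}\ Q(\beta)=\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1\qquad\text{subject to}\quad\|\beta\|=1.\tag{1}$$

This is their problem (8) with equal weights, $S=X^TX/n$ and $r=X^Ty/n$. Their algorithm minimizes $Q$ over the great circle $\mathcal C(\beta,e_j)$ through the current point and the $j$th coordinate vector, for $j=1,\dots,p$ in turn. It replaced a step of Zeng et al. (2012) in which the constraint is ignored and the solution is then rescaled. The reason for the change was computational. We ask a statistical question: *if the true coefficient vector $\theta$ has unit norm, how many observations does the constraint save?*

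One equation might seem to be worth one observation. We show that it is worth a fixed fraction of the sample. Let $\varphi$ be the limit of $\|\theta\|_1/\sqrt k$, let $k/p\to\rho$, and define

$$\delta(\rho,\varphi)=\inf_{t\ge0}\Big[\rho\{1+(1-\varphi^2)t^2\}+(1-\rho)\,\mathrm E(|Z|-t)_+^2\Big],\qquad Z\sim N(0,1).\tag{2}$$

The Donoho–Tanner curve is $\delta(\rho,0)$. Theorem 1 shows that the global minimizer of (1) improves on this curve for every limit law of the coefficients. It also shows that the transition is exactly at $n/p=\delta(\rho,\varphi)$ for a class of laws that contains all Laplace scale mixtures with finite variance. Theorems 2 and 3 concern the algorithm. For laws with a positive continuous density and a nondecreasing mean excess function, and with small noise, it lowers the selection threshold from $2k\log p$ to $2(1-\varphi^2)k\log p$.

Minimization of the $\ell_1$ norm on the sphere was used in one-bit sensing by Boufounos and Baraniuk (2008), and Liu and Jia (2015) gave error bounds for a unit-norm lasso in classification. Xu et al. (2021) gave sufficient conditions for recovery by the related $\ell_1/\ell_2$ criterion, and their first-order condition contains the vector $\zeta$ used below. These results do not locate a transition. A curve of a form similar to (2), also depending on $\|\theta\|_1^2/k$, was found by Chen et al. (2025) for a convex program in phase-only sensing. Other methods can pass the Donoho–Tanner curve, including reweighting (Khajehnejad et al., 2015) and message passing (Krzakala et al., 2012; Zheng et al., 2017). We do not claim that (1) is the best estimator. Our aim is to determine what its constraint contributes.

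Gaussian width bounds (Gordon, 1988; Chandrasekaran et al., 2012) give sufficient sample sizes even for nonconvex constraints (Oymak et al., 2018). The difficulty is to match them with a lower bound, because local optimality no longer implies global optimality. Our main tool is an inequality for soft thresholding that controls competitors at every distance from $\theta$.

Section 2 describes the setting, and Section 3 establishes the phase transition. The algorithm is analyzed in Section 4 and applied to variable selection in Section 5. Section 6 lists what remains open.

## 2. THE UNIT-NORM LASSO

Throughout, $X$ is an $n\times p$ matrix with independent $N(0,1)$ entries and columns $X_j$, and $y=X\theta+\xi$. The unit vector $\theta$ is deterministic, with support $A$ of size $k\to\infty$. We assume the following condition.

**(A)** The empirical distribution of $\{\sqrt k\,|\theta_j|:j\in A\}$ converges weakly to the law of a random variable $W>0$ with $\mathrm EW^2=1$.

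The empirical second moment equals one, so averages of continuous functions of at most quadratic growth also converge. In particular, $\|\theta\|_1/\sqrt k\to\varphi=\mathrm EW$ and $\|\theta\|_\infty\to0$. Condition (A) holds almost surely if the nonzero coefficients are drawn independently from a law with finite variance and then normalized.

The exact transition uses one more condition.

**(H)** $\mathrm E(W-u)_+\ge\varphi e^{-u/\varphi}$ for all $u\ge0$.

This says that $W$ dominates the exponential variable with the same mean in convex order. Such laws form the HNWUE class of reliability theory (Klefsjö, 1982). Integrating (H) over $u$ gives $\varphi^2\le1/2$.

Condition (H) holds if the mean excess $\mathrm E(W-u\mid W>u)$ is nondecreasing, because the logarithmic derivative of $\mathrm E(W-u)_+$ is then at least $-1/\varphi$. This covers all laws with a nonincreasing hazard rate, such as mixtures of exponentials and the gamma and Weibull laws with shape at most one.

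**Example 1.** For Laplace coefficients, $W$ is exponential and $\varphi^2=1/2$. At $\rho=0.1$, formula (2) gives $\delta(\rho,\varphi)\approx0.251$, whereas $\delta(\rho,0)\approx0.329$.

For $\xi=0$, the limit of (1) as $\lambda\downarrow0$ is

$$\min_\beta\ \|\beta\|_1\qquad\text{subject to}\quad X\beta=y,\quad\|\beta\|=1.\tag{3}$$

Write $\eta_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$, applied to vectors componentwise, and let $g\sim N(0,I_p)$. We use two published results.

* (Gordon, 1988.) Let $T$ be a set of unit vectors, with width $w(T)=\mathrm E\sup_{v\in T}g^Tv$. For $x>0$, we have $\inf_{v\in T}\|Xv\|\ge\sqrt{n-1}-w(T)-x$ with probability at least $1-e^{-x^2/2}$.
* (Amelunxen et al., 2014, Theorem I.) Let $\Pi_{\mathcal K}$ be the projection onto a closed convex cone $\mathcal K$, and let $0<\alpha<1$. If $\mathrm E\|\Pi_{\mathcal K}g\|^2\ge n+\sqrt{8p\log(4/\alpha)}$, then $\mathcal K\cap\ker X\ne\{0\}$ with probability at least $1-\alpha$.

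## 3. PHASE TRANSITION ANALYSIS

We say that *recovery succeeds* if there is a constant $C$ such that the following holds with probability tending to one. For $\xi=0$, the vector $\theta$ is the unique solution of (3). For all $\xi\in\mathbb R^n$ and $\lambda>0$, every global minimizer $\hat\beta$ of (1) satisfies

$$\|\hat\beta-\theta\|\le C\Big(\lambda\sqrt k+\frac{\|\xi\|^2}{n\lambda\sqrt k}\Big).\tag{4}$$

We say that *recovery fails* if there is $c>0$ such that, for $\xi=0$ and with probability tending to one, all solutions of (3) and all global minimizers of (1), for all $\lambda>0$, are at distance at least $c$ from $\theta$.

**Theorem 1.** *Assume (A), $k/p\to\rho\in(0,1)$ and $n/p\to\delta\in(0,1)$.*

*(a) If $\varphi<1$ and $\delta<\delta(\rho,\varphi)$, recovery fails.*

*(b) If (H) holds and $\delta>\delta(\rho,\varphi)$, recovery succeeds.*

*(c) For every law of $W$, there is $\delta_1<\delta(\rho,0)$ such that recovery succeeds whenever $\delta>\delta_1$.*

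We prepare the proof with two lemmas. Let $f(\tau,s)=\mathrm E\,\eta_\tau(W+sZ)^2$, where $Z$ is independent of $W$.

**Lemma 1.** *Under (H), for all $\tau,s\ge0$ and $0\le M\le2(1-\varphi^2)$,*

$$\{f(\tau,s)+Ms^2\}^{1/2}\le1-\varphi\tau+\tfrac12(1-\varphi^2)\tau^2+\tfrac12(1+M)s^2.\tag{5}$$

*Proof.* Let $a=2\varphi^2\le1$, and let $W_0$ be exponential with mean $\varphi$, so that $\mathrm EW_0^2=a$. The derivative of $\eta_\tau^2$ is $2$-Lipschitz, so $x\mapsto x^2-\mathrm E\eta_\tau(x+sZ)^2$ is convex. By (H),

$$f(\tau,s)\le1-a+\mathrm E\eta_\tau(W_0+sZ)^2.$$

Let $V$ be $W_0$ with a random sign. The last expectation equals $2\mathrm E(V+sZ-\tau)_+^2$. The density of $V$ is at most $e^{-v/\varphi}/(2\varphi)$ on the whole line, so $2\mathrm E(V-u)_+^2\le ae^{-u/\varphi}$ for every real $u$. Put

$$x=\frac{\tau}{2\varphi},\qquad z=x-\frac{s^2}{2a},\qquad u=\frac{Ms^2}{2a},\qquad R=u-z+\Big(1-\frac a2\Big)x^2 .$$

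Averaging over $Z$ gives

$$f(\tau,s)\le1-a+ae^{-2z}.\tag{6}$$

The right side of (5) equals $1+aR$, and it is positive because $\varphi^2\le1/2$.

Suppose first that $z<0$, so that $s^2>s_0^2:=2ax$. By (6), $f(\tau,s_0)\le1$. The Lipschitz property above also gives $f(\tau,s)\le f(\tau,s_0)+s^2-s_0^2$. Hence

$$f(\tau,s)+Ms^2\le1-2az+2au\le1+2aR\le(1+aR)^2.$$

Now let $z\ge0$. By (6), it suffices to prove

$$e^{-2z}\le1-2z+(2-a)x^2+aR^2.\tag{7}$$

Let $q=z/(1+z)$. From $R^2\ge-2qR-q^2$ we obtain

$$(2-a)x^2+aR^2\ge(2-a)(1-aq)x^2+2aq(z-u)-aq^2.$$

We have $x^2\ge z^2+2z(x-z)$, $u\le(2-a)(x-z)$ and $(1-aq)z\ge aq$. The right side is therefore at least

$$(2-a)(1-aq)z^2+2aqz-aq^2.$$

For fixed $z$, the derivative of this expression in $a$ is $-(z-q)^2-2q(1-a)z^2\le0$. So it is at least its value at $a=1$, which is $z^2(2+3z)/(1+z)^2$. Thus (7) follows from

$$(1+z)^2e^{-2z}\le1-z^2+z^3.$$

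To check this, note that $(1+z)e^{-2z}$ is convex on $[0,\infty)$ and hence at least $1-z$. The derivative of the left side is then $-2z(1+z)e^{-2z}\le-2z+2z^2$, and integration finishes the proof. □

Let $m_i(t)=\mathrm E(|Z|-t)_+^i$, and define

$$M(t)=\frac{1-\rho}{\rho}m_2(t),\qquad h(t)=1+(1-\varphi^2)t^2+M(t),$$

$$B_t(s)=\{f(st,s)+M(t)s^2\}^{1/2}+\varphi st-1 .$$

Then $\delta(\rho,\varphi)=\rho\inf h$. The directions from $\theta$ to its near competitors form the set

$$T_\epsilon=\Big\{\frac{\beta-\theta}{\|\beta-\theta\|}:\ \|\beta\|=1,\ \beta\ne\theta,\ \|\beta\|_1\le\|\theta\|_1+\epsilon\sqrt k\,\|\beta-\theta\|\Big\}.$$

Finally, let $D(v)=\operatorname{sign}(\theta)^Tv+\|v_{A^c}\|_1$ and $\zeta=\operatorname{sign}(\theta)-\|\theta\|_1\theta$. Note that $\zeta\perp\theta$ and $\|\zeta\|^2=k-\|\theta\|_1^2$.

**Lemma 2.** *For any $t,K,\epsilon>0$ and $0<d_0<2$,*

$$\limsup\frac{w(T_\epsilon)}{\sqrt k}\le t\epsilon+\max\Big[\sqrt{h(t)}+\frac{td_0}2,\ \max_{d_0\le s\sqrt K\le2}\frac{\sqrt K}2\Big\{1+\frac{2B_t(s)}{Ks^2}\Big\}\Big].$$

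*Proof.* Take $\beta$ as in the definition of $T_\epsilon$, and put $v=\beta-\theta$ and $d=\|v\|$. Then $g^Tv\le J+t\epsilon\sqrt k\,d$, where

$$J=g^Tv+t(\|\theta\|_1-\|\beta\|_1).$$

We bound $J$ in two ways. First, $\|\beta\|_1-\|\theta\|_1\ge D(v)$, and the constraint gives $\theta^Tv=-d^2/2$. Let $G_t$ be the vector equal to $g-t\zeta$ on $A$ and to $\eta_t(g)$ on $A^c$. Then

$$J\le d\,\|G_t\|+t\sqrt k\,d^2/2.$$

Since $\|G_t\|^2/k\to h(t)$ in probability, this handles $d\le d_0$.

Second, for $s>0$ put $s'=s/\sqrt k$. As $d^2/2=1-\theta^T\beta$,

$$\begin{aligned}s'J-d^2/2&=(\theta+s'g)^T\beta-s't\|\beta\|_1+s't\|\theta\|_1-1-s'g^T\theta\\&\le\|\eta_{s't}(\theta+s'g)\|+s't\|\theta\|_1-1-s'g^T\theta .\end{aligned}$$

By (A), the mean square of the first term in the last line tends to $f(st,s)+M(t)s^2$. Its variance tends to zero because it is $s'$-Lipschitz in $g$. So the last line tends to $B_t(s)$ in probability. It is Lipschitz in $s$ with an $O_P(1)$ constant, so the convergence is uniform on compact sets. Taking $s=d/\sqrt K$ and dividing by $sd$ handles $d_0\le d\le2$.

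These bounds in probability pass to expectations because $\|g\|/\sqrt k$ is uniformly integrable. □

*Proof of Theorem 1.* If $\varphi<1$, the function $h$ is strictly convex with a minimizer $t_*>0$, and

$$h'(t)=2(1-\varphi^2)t-2(1-\rho)m_1(t)/\rho.$$

*Part (b).* Integration by parts gives $tm_2(t)\le\mathrm E\{|Z|(|Z|-t)_+^2\}=2m_1(t)$. Together with $h'(t_*)=0$, this yields $M(t_*)\le2(1-\varphi^2)$. Lemma 1 with $\tau=st_*$ now shows that $2B_{t_*}(s)\le Ks^2$ for all $s$, where $K=h(t_*)<\delta/\rho$.

Apply Lemma 2 with $d_0$ and $\epsilon$ small. By Gordon's inequality there is $c>0$ such that, with probability tending to one,

$$\|Xv\|\ge c\sqrt n\qquad\text{for all }v\in T_\epsilon.\tag{8}$$

Hence $\theta$ is the unique solution of (3).

Next let $v=\hat\beta-\theta\ne0$, and use $Q(\hat\beta)\le Q(\theta)$. If $v/\|v\|\notin T_\epsilon$, we get $\lambda\epsilon\sqrt k\|v\|\le\|\xi\|^2/(2n)$. Otherwise we combine (8) with

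$$\frac{\|Xv\|^2}{2n}\le\frac{\|\xi\|\,\|Xv\|}n+\lambda\sqrt k\,\|v\|$$

to get $c\|v\|\le2\|\xi\|/\sqrt n+2\lambda\sqrt k/c$. Both cases imply (4).

*Part (c).* Let $t>0$ minimize $1+t^2+M(t)$, and let $K=\delta(\rho,0)/\rho$ be the minimum. Then $h(t)<K$. For $s,\tau>0$,

$$f(\tau,s)<\mathrm E(|W+sZ|-\tau)^2\le1+s^2-2\varphi\tau+\tau^2.$$

Using $2\sqrt x\le1+x$, we find $2B_t(s)<Ks^2$ for every $s>0$. Since $B_t$ is continuous, the maximum in Lemma 2 is less than $\sqrt K$ for small $d_0$. Call it $\sqrt{\delta_1/\rho}$. For $\delta>\delta_1$ we obtain (8) for some $\epsilon>0$ and conclude as before.

*Part (a).* For fixed $t>0$ we have $\theta^TG_t=O_P(1)$ and, in probability,

$$\frac{\|G_t\|^2}k\to h(t),\qquad\frac{D(G_t)}k\to-\frac{h'(t)}2,\qquad\frac{g^TG_t}k\to h(t)-\frac{th'(t)}2 .$$

Choose $t>t_*$ so close to $t_*$ that $\{h(t)-th'(t)/2\}/\sqrt{h(t)}>\sqrt{\delta/\rho}$. Consider the two closed convex cones

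$$\mathcal K^\pm=\{v:\ \pm\theta^Tv\ge\kappa\|v\|,\ \ D(v)\le-\kappa\sqrt k\,\|v\|\}.$$

Let $\kappa>0$ be small. With probability tending to one, the vector $G_t/\|G_t\|\pm2\kappa\theta$ belongs to $\mathcal K^\pm$, and after normalization its inner product with $g$ exceeds $\sqrt{(1+\kappa)n}$. Hence $\mathrm E\|\Pi_{\mathcal K^\pm}g\|^2\ge(1+\kappa-o(1))n$. By the theorem of Amelunxen et al., there are unit vectors $v^\pm\in\mathcal K^\pm\cap\ker X$ with probability tending to one.

For $0<\epsilon<\kappa$ we have $\|\theta+\epsilon v^-\|<1<\|\theta+\epsilon v^+\|$. For $v=v^\pm$,

$$\|\theta+\epsilon v\|_1\le\|\theta\|_1+\epsilon D(v)+2\sum_{j\in A}(\epsilon|v_j|-|\theta_j|)_+ .$$

Since $W>0$, there is $\alpha>0$ such that eventually at most $\kappa^2k/64$ indices in $A$ have $|\theta_j|\le\alpha/\sqrt k$. They contribute at most $\epsilon\kappa\sqrt k/8$ to the sum. The others contribute at most $\epsilon^2\sqrt k/(4\alpha)$, because $(x-x')_+\le x^2/(4x')$ for $x'>0$. Taking $\epsilon\le\alpha\kappa/2$ gives

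$$\|\theta+\epsilon v^\pm\|_1\le\|\theta\|_1-c\sqrt k,\qquad c=\epsilon\kappa/2.$$

The segment between these two points contains a unit vector $\beta'$ with $X\beta'=y$ and the same bound on its $\ell_1$ norm. Any solution $\hat\beta$ of (1) or (3) has $\|\hat\beta\|_1\le\|\beta'\|_1$. Therefore $\sqrt k\|\hat\beta-\theta\|\ge\|\theta\|_1-\|\hat\beta\|_1\ge c\sqrt k$. □

Condition (H) cannot simply be dropped. When the magnitudes are nearly equal, a distant competitor can meet the constraint by placing a large weight on one irrelevant coordinate. The construction is a version of the quotient property of Gaussian matrices (Wojtaszczyk, 2010).

**Proposition 1.** *In the setting of Theorem 1, suppose that $\varphi^2>2/3$. For every sufficiently small $\rho$, recovery fails at some $\delta>\delta(\rho,\varphi)$.*

*Proof.* Let $L=\log(1/\rho)$. Taking $t^2=2L$ in (2) and using $m_2(t)\le e^{-t^2/2}$ gives $\delta(\rho,\varphi)\le2\rho\{1+(1-\varphi^2)L\}$. Choose $c_1$ and $c_2<1$ with $2(1-\varphi^2)<c_1<c_2\varphi^2$. Put

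$$\delta=c_1\rho L,\qquad t^2=2c_2L,\qquad b=(1-\rho)\mathrm P(|Z|\ge t).$$

For small $\rho$ we have $\delta>\delta(\rho,\varphi)$, and $\delta/b\to0$ as $\rho\to0$.

Fix $j\notin A$, and let $z$ be either $y$ or $y-X_j$. Rotate $\mathbb R^n$ so that $z$ lies along the positive first axis. The columns outside $A\cup\{j\}$ remain independent standard normal. Let $I$ index those whose first entry is at least $t$ in absolute value, so that $|I|/p\to b$ in probability. Let $x$ be the first row of $X_I$, and let $\Pi$ project onto the kernel of its other rows. By independence, $\|\Pi x\|^2/\|x\|^2\to1-\delta/b$ in probability.

The vector $u=\|z\|\Pi x/\|\Pi x\|^2$, supported on $I$, solves $Xu=z$. Since $\|z\|^2\le(2+o_P(1))n$,

$$\|u\|^2\le\frac{2\delta}{t^2(b-\delta)}+o_P(1),\qquad\frac{\|u\|_1^2}k\le\frac{|I|\,\|u\|^2}k\le\frac{c_1}{c_2(1-\delta/b)}+o_P(1).$$

For small $\rho$ these limits are less than $1$ and $\varphi^2$, respectively. Thus $u$ for $z=y$, and $e_j+u$ for $z=y-X_j$, solve $X\beta=y$ and lie on opposite sides of the sphere. Both have $\ell_1$ norm at most $\|\theta\|_1-c\sqrt k$ for some $c>0$. We conclude as in part (a). □

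## 4. PATHWISE COORDINATE GREAT CIRCLE DESCENT

Theorem 1 concerns global minimizers. We now turn to what the algorithm computes.

Assume that the observations $(x_i,\xi_i)$ are independent and identically distributed, that $(x_i^T\theta,\xi_i)$ is independent of $(I-\theta\theta^T)x_i$, and that

$$\mathrm E(\xi_i\,x_i^T\theta)=0,\qquad\mathrm E\xi_i^2=\sigma^2,\qquad\mathrm E\xi_i^4\le C\sigma^4.\tag{9}$$

Here $\sigma\ge0$ may depend on $p$. This includes the Gaussian linear model. Subject to the moment bound, it also includes a single-index model whose scale is known, in the sense that $\mathrm E(y_i\,x_i^T\theta)=1$.

We use warm starts along a decreasing grid, as in Friedman et al. (2007) and Zhao et al. (2018). Fix $\tau_0>0$, and let

$$\lambda_m=\frac{\tau_0}{\sqrt k}\Big(1-\frac1{\log p}\Big)^m,\qquad m=0,\dots,N.$$

Start from $\eta_{\lambda_0}(r)/\|\eta_{\lambda_0}(r)\|$. For each $m$, run one cycle $j=1,\dots,p$ of exact great circle searches with $\lambda=\lambda_m$. Define

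$$b_\lambda=\frac{\eta_\lambda(\theta)}{\|\eta_\lambda(\theta)\|},\qquad\omega=\max\Big\{\frac{1+\sigma^2}{\lambda_0^2},\ \max_{0\le m\le N}\frac{\sigma^2+\|\theta-b_{\lambda_m}\|^2}{\lambda_m^2}\Big\}.$$

Write $\theta_{\min}=\min_{j\in A}|\theta_j|$.

**Theorem 2.** *Assume (A), the model above, $\mathrm P(W>\tau_0)>0$, $k\le p/2$, $n\asymp k\log p$, $N\le p^{o(1)}$ and $\omega=O(k)$. Fix $\epsilon>0$. The following statements hold with probability tending to one.*

*(a) If $n\ge(2+\epsilon)\omega\log p$, no coordinate outside $A$ is ever nonzero, and all iterates of cycle $m$ are within $o(\lambda_m\sqrt k)$ of $b_{\lambda_m}$, uniformly in $m$. If also $\lambda_N\sqrt k=O(\theta_{\min})$, the output has the signs of $\theta$.*

*(b) If $n\le(2-\epsilon)\omega\log p$, some coordinate outside $A$ is nonzero in the initial value or in a later iterate.*

In the proof, constants do not depend on $p$ or $m$. Let $\Delta=S-I$ and $\nu=X_A^T\xi/n$. Let $\Delta^>$ be the strictly upper triangular part of $\Delta_{AA}$, and let $\Delta^\le=\Delta_{AA}-\Delta^>$.

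**Lemma 3.** *There is a sequence $\varepsilon_p\to0$ such that, with probability tending to one, the matrices $\Delta^>$, $\Delta^\le$ and all restrictions of $\Delta$ to sets $A\cup\{j\}$ have operator norm at most $\varepsilon_p$, and*

$$\|\nu\|\le\varepsilon_p\sigma,\qquad\big|\|\xi\|^2/n-\sigma^2\big|\le\varepsilon_p\sigma^2.$$

*Proof.* For unit vectors $a$ and $b$, the quantity $a^T\Delta^>b$ is an average of $n$ independent copies of $\sum_{i<j}a_ib_jZ_iZ_j$. This centered Gaussian quadratic form has variance at most one, so it is subexponential with absolute constants. Bernstein's inequality on a $1/4$-net gives $\|\Delta^>\|=O_P(\sqrt{k/n})$. The same argument, with a union bound over $j$, bounds the restrictions by $O_P(\sqrt{(k+\log p)/n})$. Subtraction handles $\Delta^\le$. Finally, (9) gives $\mathrm E\|\nu\|^2\le C\sigma^2k/n$ and $\operatorname{Var}(\|\xi\|^2/n)\le C\sigma^4/n$. □

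We work on this event. Put $u(\beta)=r-\Delta\beta$ and $\gamma(\beta)=u(\beta)^T\beta-\lambda\|\beta\|_1$.

**Lemma 4.** *Let $\beta\ne\pm e_j$ be a unit vector supported in $A$. If $\beta$ minimizes $Q$ on $\mathcal C(\beta,e_j)$, or is a stationary point, then*

$$u_j(\beta)-\lambda s_j=\gamma(\beta)\beta_j\qquad\text{for some }s_j\in\partial|\beta_j|.\tag{10}$$

*Conversely, (10) implies that $Q(\beta')-Q(\beta)\ge\frac12\{\gamma(\beta)-\varepsilon_p\}\|\beta'-\beta\|^2$ for all $\beta'\in\mathcal C(\beta,e_j)$.*

*Proof.* On the sphere, $Q$ equals $\frac12\beta^T\Delta\beta-r^T\beta+\lambda\|\beta\|_1$ up to a constant. Moving to $(\beta+te_j)/\|\beta+te_j\|$ changes it by

$$-t\{u_j(\beta)-\gamma(\beta)\beta_j\}+\lambda(|\beta_j+t|-|\beta_j|)+o(t).$$

This proves (10). For the converse, extend $s_j$ to a subgradient $s$ of $\|\cdot\|_1$ at $\beta$. Then $u(\beta)-\lambda s-\gamma(\beta)\beta$ is orthogonal to both $\beta$ and $e_j$. Hence

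$$Q(\beta')-Q(\beta)\ge-\{u(\beta)-\lambda s\}^T(\beta'-\beta)-\frac{\varepsilon_p}2\|\beta'-\beta\|^2=\frac{\gamma(\beta)-\varepsilon_p}2\|\beta'-\beta\|^2.\qquad\square$$

Following the witness idea of Wainwright (2009), we first study the *restricted run*, which uses only the columns in $A$. Label them $1,\dots,k$ in their original order. Fix a grid value $\lambda$, and put

$$\mu=\lambda\sqrt k,\qquad b=b_\lambda,\qquad\gamma_*=\|\eta_\lambda(\theta)\|,\qquad G(\beta)=\gamma_*-\theta^T\beta+\lambda\|\beta\|_1 .$$

The assumptions give $c\le\gamma_*\le1$, $\|b\|_\infty\to0$ and $\sigma\le C\mu$. Also, $\theta=\gamma_*b+\lambda s^*$ for a subgradient $s^*$ of $\|\cdot\|_1$ at $b$. Therefore, for unit $\beta$,

$$G(b)=0,\qquad G(\beta)\ge\tfrac12\gamma_*\|\beta-b\|^2,\qquad\|\theta-b\|\le2\mu.\tag{11}$$

With $v=\beta-\theta$, we have $u(\beta)=\theta+\nu-\Delta v$ on $A$, and

$$Q(\beta)=\text{const}+G(\beta)+\tfrac12v^T\Delta v-\nu^Tv,\qquad\big|\tfrac12v^T\Delta v-\nu^Tv\big|\le C\varepsilon_p\{G(\beta)+\mu^2\}.\tag{12}$$

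The next lemma follows the error bound scheme of Luo and Tseng (1993). The extra work arises because every search rescales all the other coordinates.

**Lemma 5.** *There are $c_0>0$ and $q<1$ such that the following holds for large $p$. If a restricted cycle has iterates $\beta^0,\dots,\beta^k$ and $G(\beta^0)\le c_0\mu^2$, then*

$$\max_jG(\beta^j)\le G(\beta^0)+C\varepsilon_p\mu^2,\qquad G(\beta^k)\le qG(\beta^0)+C\varepsilon_p\mu^2.$$

*Proof.* The first bound follows from (12), since $Q$ does not increase. Call its right side $\Gamma$. We have $\Gamma\le C\mu^2$, and $\Gamma$ is as small as we wish once $c_0$ is small and $p$ is large. By (11), all iterates are within $C\sqrt\Gamma$ of $b$. In particular, their coordinates are at most $1/2$ in absolute value. Also,

$$|\gamma(\beta^j)-\gamma_*|\le\Gamma+C\varepsilon_p\mu.\tag{13}$$

Lemma 4 shows that each search has a unique minimizer and that

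$$\ell^2:=\sum_{j=1}^k\|\beta^j-\beta^{j-1}\|^2\le C\{Q(\beta^0)-Q(\beta^k)\}.\tag{14}$$

Step $j$ multiplies every coordinate except the $j$th by a common factor $a_j$. Outside the index interval $(i,j]$, the vector $\beta^j$ equals $a_{i+1}\cdots a_j\beta^i$. If $b$ has squared norm at most $3/4$ on that interval, it follows that this product is within $C\sqrt\Gamma$ of one. Every interval splits into at most two such intervals. With $P_j=a_1\cdots a_j$ and $P_0=1$, we get

$$|P_j/P_i-1|\le C\sqrt\Gamma\le1/2\qquad\text{for all }i,j.\tag{15}$$

Coordinate $j$ has the value $x_j=P_{j-1}\beta_j^0$ just before its update and $x_j'=(P_j/P_k)\beta_j^k$ just after it. Thus $\|x\|,\|x'\|\le2$. Since $a_j^2=(1-x_j'^2)/(1-x_j^2)$,

$$\sum_j|\log a_j|\le\sum_j(|x_j|+|x_j'|)\,\|\beta^j-\beta^{j-1}\|\le4\ell .$$

Consequently,

$$\max_j|P_j/P_k-1|\le C\ell.\tag{16}$$

Next,

$$\{\Delta(\beta^j-\theta)\}_j=\frac{P_j}{P_k}(\Delta^\le\beta^k)_j-(\Delta^\le\theta)_j+P_j(\Delta^>\beta^0)_j-(\Delta^>\theta)_j .$$

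By Lemma 3, (11) and (15), the vector with these entries has norm at most $C\varepsilon_p\mu$. So the vector with entries $u_j(\beta^j)$ is within $C\varepsilon_p\mu$ of $\theta$.

Now apply (10) at each step. As $P_j/P_k>0$, the numbers $s_j$ form a subgradient $s$ of $\|\cdot\|_1$ at $\beta^k$. By (13) and (16),

$$\theta-\lambda s=\gamma_*\beta^k+z,\qquad\|z\|\le C(\Gamma+\ell+\varepsilon_p\mu).$$

Convexity of $G$ gives

$$G(\beta^k)\le-(\theta-\lambda s)^T(\beta^k-b)=-\tfrac12\gamma_*\|\beta^k-b\|^2-z^T(\beta^k-b)\le\frac{\|z\|^2}{2\gamma_*}.$$

Combining this with (14) and (12), we obtain

$$G(\beta^k)\le C_1\{G(\beta^0)^2+G(\beta^0)-G(\beta^k)\}+C\varepsilon_p\mu^2.$$

The constant $C_1$ remains valid when $c_0$ is decreased. Choose $c_0$ with $C_1c_0\tau_0^2\le1/2$, and take $q=(C_1+1/2)/(C_1+1)$. □

*Proof of Theorem 2.* Let $\pi_m$ be the value of $G/\mu^2$ at the start of restricted cycle $m$. Since $\|r_A-\theta\|\le C\varepsilon_p$, we have $\pi_0=o(1)$.

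Note that $\gamma_*$ is the maximum of $\theta^T\beta-\lambda\|\beta\|_1$ on the sphere. So at a point $\beta$ within $C\mu$ of $\theta$, passing from $\lambda$ to the next grid value $\lambda'$ increases $G(\beta)$ by at most

$$(\lambda-\lambda')(\|b_{\lambda'}\|_1-\|\beta\|_1)\le C\mu^2/\log p.$$

As long as $\pi_m\le c_0$, Lemma 5 gives

$$\pi_{m+1}\le(1-1/\log p)^{-2}(q\pi_m+C\varepsilon_p+C/\log p).$$

By induction, $\max_m\pi_m=o(1)$. By Lemma 5 and (11), every restricted iterate $\beta$ in cycle $m$ is within $o(\lambda_m\sqrt k)$ of $b_{\lambda_m}$. It follows that

$$\|y-X\beta\|^2/n=\sigma^2+\|\theta-b_{\lambda_m}\|^2+o(\lambda_m^2k).\tag{17}$$

So far we have used only the parts of Lemma 3 that concern $(X_A,\xi)$.

The full and restricted runs have the same initial value exactly when $|r_j|\le\lambda_0$ for all $j\notin A$. Suppose that they agree up to a visit to some $j\notin A$ in cycle $m$, where the current point is $\beta$. Then $u_j(\beta)=X_j^T(y-X\beta)/n$. By Lemma 4 and (13), the point stays unchanged exactly when $|u_j(\beta)|\le\lambda_m$. If it moves, its $j$th coordinate becomes nonzero. Indeed, the only other point of the circle with a zero $j$th coordinate is $-\beta$, and $Q(-\beta)-Q(\beta)=2r^T\beta\ge2\{\gamma(\beta)-\varepsilon_p\}>0$.

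Now condition on $(X_A,\xi)$, which determines the restricted run. For $j\notin A$, the statistics $r_j/\lambda_0$ and $u_j(\beta)/\lambda_m$, evaluated along that run, are centered normal. By (17), the variance of each is $1/n$ times the corresponding term in the definition of $\omega$, up to $o(k/n)$. This error is $o(\omega/n)$, because $\omega\ge k/\tau_0^2$.

In case (a), the probability that any of these statistics exceeds one in absolute value is at most $2p(N+2)p^{-1-\epsilon/2+o(1)}\to0$. So the two runs coincide. If $\lambda_N\sqrt k=O(\theta_{\min})$, the entries of $b_{\lambda_N}$ on $A$ have the correct signs and magnitudes at least $(1-o(1))\theta_{\min}$. The output differs from $b_{\lambda_N}$ by $o(\theta_{\min})$, so it has the same signs.

In case (b), consider the stage at which $\omega$ is attained. Its $p-k$ statistics are conditionally independent, and each exceeds one in absolute value with probability at least $p^{-1+\epsilon/2-o(1)}$. So one of them does with probability tending to one. At the first such violation, the full run selects a variable outside $A$. □

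## 5. APPLICATION TO VARIABLE SELECTION

For a large class of laws, the constant in Theorem 2 is explicit, and no other method of finding stationary points of (1) near $\theta$ can improve it.

**Theorem 3.** *Assume (A), the model of Section 4, $k\le p/2$ and $n/(k\log p)\to\alpha\in(0,\infty)$.*

*(a) Suppose that $W$ has a positive continuous density on $(0,\infty)$ and a nondecreasing mean excess function, that $\sigma=o(\theta_{\min})$, and that $\log(1/\theta_{\min})\le p^{o(1)}$. Take $\tau_0=2$, and let $N$ be the first index with $\lambda_N\sqrt k\le\theta_{\min}$. If $\alpha>2(1-\varphi^2)$, then with probability tending to one the algorithm returns a vector with the signs of $\theta$. It uses $O\{\log p\,\log(1/\theta_{\min})\}$ cycles.*

*(b) If $\alpha<2(1-\varphi^2)$, there is $c>0$ such that, for any deterministic sequence $\lambda>0$, with probability tending to one no stationary point of (1) within distance $c$ of $\theta$ has the signs of $\theta$.*

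*Proof.* (a) We have $\sigma^2/\lambda_m^2=o(k)$ and $(1+\sigma^2)/\lambda_0^2\sim k/4<(1-\varphi^2)k$. By Theorem 2, it suffices to show that

$$\limsup\ \sup_{0<\lambda\le\lambda_0}\frac{\|\theta-b_\lambda\|^2}{\lambda^2k}\le1-\varphi^2.\tag{18}$$

Put $\tau=\lambda\sqrt k$, $M_0=\mathrm P(W>\tau)$, $M_i=\mathrm E(W-\tau)_+^i$ for $i=1,2$, and $F(\tau)=M_2^{1/2}$. Then $F'=-M_1/F$. By (A), uniformly for $\tau\le2$,

$$\|\theta-b_\lambda\|^2\to2\{1-F(\tau)+\tau F'(\tau)\}=2\int_0^\tau xF''(x)\,dx.$$

We have $FF''+F'^2=M_0$, so $F''(0+)=1-\varphi^2$. Let $f_W$ be the density of $W$, and let $\chi=M_1^2/(M_0M_2)$. Differentiating once more gives

$$FF'''=3\chi(1-\chi)M_0^2/M_1-f_W.$$

Monotonicity of the mean excess $M_1/M_0$ means that $f_W\ge M_0^2/M_1$. As $3\chi(1-\chi)\le3/4$, we get $F'''<0$ and hence $F''\le1-\varphi^2$. This proves the bound in (18) on every range $\tau_1\le\tau\le2$ with $\tau_1>0$.

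For $\tau\le\tau_1<\varphi$, write $\eta_\lambda(\theta)=\theta-\lambda s^*$. Then $\|s^*\|^2\le k$ and $\theta^Ts^*\ge\|\theta\|_1-\lambda k$. Bounding the distance between $\theta$ and $b_\lambda$ by the tangent of their angle gives

$$\frac{\|\theta-b_\lambda\|^2}{\lambda^2k}\le\frac{1-(\varphi-\tau_1)^2+o(1)}{(1-\tau_1)^2}.$$

Letting $\tau_1\downarrow0$ proves (18).

(b) By (10), a stationary point with the signs of $\theta$ satisfies

$$X_A^T(y-X\beta)/n=\lambda\operatorname{sign}(\theta_A)+(\gamma-1)\beta_A\tag{19}$$

for some real $\gamma$. It also satisfies $|X_j^T(y-X\beta)|/n\le\lambda$ for all $j\notin A$.

The eigenvalues of $S_{AA}$ are almost surely distinct, so (19) has at most $4k$ unit solutions supported in $A$. Indeed, when $S_{AA}+(\gamma-1)I$ is invertible, the norm constraint is a polynomial equation of degree $2k$ in $\gamma$. Each of the $k$ remaining values of $\gamma$ gives at most two solutions. All these candidates are determined by $(X_A,\xi)$.

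Take a candidate with the correct signs and $\|\beta-\theta\|\le c$. Projecting (19) orthogonally to $\beta_A$ and using $\|S_{AA}\|\le1+\varepsilon_p$ gives

$$(1+\varepsilon_p)\|y-X\beta\|^2/n\ge\lambda^2(k-\|\beta\|_1^2)\ge\lambda^2k\{1-(\varphi+c)^2-o(1)\}.$$

For small $c$ and some $\epsilon>0$, the variables $X_j^T(y-X\beta)/(n\lambda)$, $j\notin A$, are therefore conditionally independent normals with variance at least $1/\{(2-\epsilon)\log p\}$. They all lie in $[-1,1]$ with probability at most $\exp(-p^{\epsilon/2-o(1)})$. A union bound over the candidates finishes the proof. □

For the ordinary lasso, (19) holds with $\gamma=1$. The same argument then has $k$ in place of $k-\|\beta\|_1^2$, and it gives the lower bound $2k\log p$ of Wainwright (2009). Rescaling does not change signs. For Laplace coefficients with small noise, enforcing the constraint during the iterations therefore halves the sample size needed for signed support recovery.

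## 6. DISCUSSIONS

The saving has a simple source. On the sphere, only the tangential part $\zeta$ of the subgradient $\operatorname{sign}(\theta)$ biases the fit, and its squared length is $k-\|\theta\|_1^2$ instead of $k$. Lemma 1 shows that, under (H), this local saving survives comparison with the whole sphere. Proposition 1 shows that it need not do so in general.

Several questions remain. For laws outside (H), including Gaussian coefficients, we have only the bounds in Theorem 1(a), Theorem 1(c) and Proposition 1. We have not shown that coordinate great circle descent reaches the curve (2) in the proportional regime. Finally, our results use independent Gaussian predictors and a known scale. They do not cover the sim-lasso of Zeng et al. (2012), in which the link is estimated together with the index.
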